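\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bD}{\bar\Delta}

\title{Lower Bounds for Computing Determinants by Exchange Identities
in Commutative Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study determinant algorithms that obtain each new minor of an
$n\times n$ matrix from a Pl\"ucker relation with one exchanged index.
Dodgson's, the one-pass and the combined algorithms are of this kind.
Every such algorithm needs at least $(n^3-n)/6$ additions. The exact
minimum is $(2n^3-3n^2+n)/6$ if only three-term relations are used, and
also if all divisors are corner minors. In the last case the least number
of multiplications and divisions is $(1/3+o(1))n^3$.
\end{abstract}

\section{Introduction}

A fraction-free algorithm finds the determinant of a matrix over an
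integral domain without leaving the domain. The classical algorithms of
this kind store only minors of the matrix. This makes their divisions
exact and controls the growth of their operands.

The oldest of them is Dodgson's condensation \cite{Dod}, see also Bareiss
\cite{Bar}. Malaschonok \cite{Mal95} compared it with his one-pass and
combined algorithms. The leading terms of the numbers of multiplications
and divisions are $n^3$, $2n^3/3$ and $7n^3/12$. The number of additions
and subtractions turned out to be the same for all of them:
$$
N(n)=1^2+2^2+\dots+(n-1)^2=(2n^3-3n^2+n)/6 .
$$
A matrix has exponentially many minors, and these algorithms use very few
of them. We ask how much can be gained by another choice of minors, and
whether $N(n)$ is a minimum.

Let $A=(a_{ij})$ be a matrix of order $n\ge2$ over an integral domain
${\bf R}$. For sets $S,T\subset[n]=\{1,\dots,n\}$ of equal size,
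$\Delta(S,T)$ is the minor in the rows $S$ and the columns $T$. Its order
is $|S|$, and $\Delta(\emptyset,\emptyset)=1$. The corner minors are
$\delta^k=\Delta([k],[k])$. We write $S+r$ and $S-r$ for adding and
removing an element. Subtractions are counted as additions.

An \emph{exchange algorithm} obtains every new minor from known ones by a
Pl\"ucker relation with one exchanged index (section 2). The relations may
have any length, the minors may be computed in any order, and any known
minor may be a divisor. We obtain the following evaluations.

\smallskip
\noindent 1. Every exchange algorithm makes at least $(n^3-n)/6$ additions
and at least as many multiplications (Theorem \ref{general}). So the
exponent of this class is 3.

\noindent 2. Among the exchange algorithms with three-term relations only,
Dodgson's algorithm is exactly optimal. This holds for all nonnegative
operation times that depend only on the orders of the operands
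(Theorem \ref{three}).

\noindent 3. An exchange algorithm that divides only by corner minors, as
all the algorithms of \cite{Mal95} do, makes at least $N(n)$ additions and
$N(n)$ multiplications. The same is true for every straight-line program
that is homogeneous with respect to diagonal similarity and does not divide
by zero on the identity matrix (Theorem \ref{corner}). The bound is
attained exactly for additions, and asymptotically for multiplications and
divisions together.
\smallskip

A cubic bound needs some restriction on the algorithms. The determinant can
be computed in the time of matrix multiplication over a field (Strassen
\cite{Str}), over a domain with exact division (Malaschonok \cite{Mal00}),
and over any commutative ring without division (Villard \cite{Vil}).

The closest earlier lower bounds use other restrictions. Klyuyev and
Kokovkin-Shcherbak \cite{KK} proved the bound $n^3/3+O(n^2)$ for solving a
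linear system by operations on whole rows and columns. Demmel \cite{Dem}
obtained bounds for matrix factorizations. The simplest form of his
assumption is that each result is computed only from the data on which it
depends. Neither condition is imposed here, and the determinant is our only
prescribed output. Farber and Galashin \cite{FG} found exact mutation
distances for a family of pairs of Pl\"ucker coordinates. Their steps are
three-term relations, applied inside weakly separated collections.

\section{Exchange algorithms}

Take sets of rows $P,S$ and sets of columns $Q,T$ with
$$
|Q|=\sigma,\quad |P|=\sigma+1,\qquad |S|=\tau,\quad |T|=\tau+1 .
$$
Let $\varphi$ be the vector with coordinates $\pm\Delta(P-r,Q)$, $r\in P$,
and let $\psi$ be the vector with coordinates $\pm\Delta(S,T-c)$,
$c\in T$. The signs alternate, and the other coordinates are zero.
Evaluating $\varphi^{\top}A\psi$ in two ways, we get the \emph{exchange
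identity}
\begin{equation}\label{ex}
\sum_{c\in T\setminus Q}\pm\,\Delta(P,Q+c)\,\Delta(S,T-c)=
\sum_{r\in P\setminus S}\pm\,\Delta(P-r,Q)\,\Delta(S+r,T).
\end{equation}
These are the Pl\"ucker relations with one exchanged index for the matrix
$(A\,|\,I)$. Transposition of $A$ interchanges the two sides, and also the
roles of the pairs $(P,Q)$ and $(S,T)$. The number of terms
$$
\ell=|T\setminus Q|+|P\setminus S|=2+|Q\setminus T|+|S\setminus P|
$$
is the \emph{length} of the identity. For $\ell=2$ the identity is trivial.
For $\ell\ge3$ its $2\ell$ minors are distinct.

At the start the minors of orders 0 and 1 are known. A \emph{step} takes an
identity of length $\ell\ge3$ in which all minors but one are known, and
solves it for the remaining minor, the \emph{result}. The other factor in
the term of the result is the \emph{divisor}. The step makes $\ell-2$
additions, $\ell-1$ multiplications and one exact division. A
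multiplication or division by $\Delta(\emptyset,\emptyset)=1$ is omitted.
This saves at most one operation, so a step never has fewer multiplications
than additions.

An \emph{exchange algorithm} is a sequence of steps after which $\det A$ is
known. It can be applied over any commutative ring with exact division,
provided its divisors are neither zero nor zero divisors. The sequence of
steps does not depend on the ring, so in the proofs we may run it on real
matrices. An algorithm with a search for nonzero pivots follows one
sequence of steps on the matrix of indeterminates, and the bounds apply to
that sequence.

Here are the main examples. Put $a^{k+1}_{ij}=\Delta([k]+i,[k]+j)$. Let
$\delta^k_{pj}$ be the minor $\delta^k$ with column $p$ replaced by column
$j$, so that $\delta^k_{kj}=a^k_{kj}$. The sets $P=[s]+i$, $Q=[s]$,
$S=[t]$, $T=[t]+j$ give
\begin{equation}\label{up}
a^{t+1}_{ij}\,\delta^s=a^{s+1}_{ij}\,\delta^t-
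\sum_{p=s+1}^{t}a^{s+1}_{ip}\,\delta^t_{pj},\qquad 0\le s<t<i,j .
\end{equation}
The sets $P=T=[t+1]$, $Q=[t]-p+j$, $S=[t]$ give
\begin{equation}\label{side}
\delta^{t+1}_{pj}\,\delta^t=\delta^{t+1}\delta^t_{pj}-
\delta^{t+1}_{t+1,j}\,\delta^t_{p,t+1},\qquad p\le t,\quad j>t+1 .
\end{equation}
Dodgson's algorithm, in the form given in \cite{Mal95}, uses (\ref{up})
with $t=s+1$. The one-pass algorithm uses (\ref{side}) and Laplace
expansions, such as (\ref{up}) with $s=0$. The combined algorithm uses all
of these. The class also contains expansion by minors along any rows and
columns, and Dodgson's original condensation, whose divisors are contiguous
minors.

We say that a step \emph{crosses} the integer $h$ if its result has order
greater than $h$ and its divisor has order less than $h$.

\begin{lemma}\label{cross}
A step of length $\ell$ crosses at most $\ell-2$ integers.
\end{lemma}

\begin{proof}
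The left side of (\ref{ex}) has $a\ge\tau+1-\sigma$ terms, and the right
side has $b\ge\sigma+1-\tau$ terms. By transposition we may assume that the
result stands on the left, so $a\ge1$. The order of the result minus the
order of the divisor is then $\pm(\sigma+1-\tau)$. This is at most
$\max(b,a-2)\le\ell-1$.
\end{proof}

\section{Evaluation of the number of operations, general case}

\begin{theorem}\label{general}
For each $h=1,\dots,n-1$, every exchange algorithm has at least
$(n-h)(n-h+1)/2$ steps that cross $h$. Consequently it makes at least
$(n^3-n)/6$ additions and at least as many multiplications.
\end{theorem}

We run the algorithm near a matrix of rank $h$ and keep the leading
coefficient of each minor. Linear conditions on the perturbation will keep
all these coefficients constant, and only a step that crosses $h$ will need
a new condition. This is the substitution method of Pan \cite{Pan}, applied
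separately for each rank.

Fix $h$ and put $m=n-h$. Let $G$ be a real matrix of order $n$ with all
minors positive, for example the Cauchy matrix $(1/(i+j))$. Write
$G=(G_1\,|\,G_2)$, where $G_1$ has $h$ columns. Any $h$ rows of $G_1$ are
linearly independent. For a real matrix $E$ of order $m$ put
$$
B=G_2EG_2^{\top},\qquad
A(\varepsilon)=G\begin{pmatrix}I_h&0\\0&\varepsilon E\end{pmatrix}G^{\top}
=G_1G_1^{\top}+\varepsilon B .
$$
We denote by $B[S,T]$ the submatrix in the rows $S$ and the columns $T$,
and by $G_1[S]$ the submatrix in the rows $S$.

\begin{lemma}\label{lead}
A minor of order $p$ of $A(\varepsilon)$ has the form
$$
\Delta(S,T)=\varepsilon^{\max(p-h,0)}\bigl(\bD(S,T)+O(\varepsilon)\bigr),
$$
where $\bD(S,T)$ is a polynomial in the entries of $E$ that is positive at
$E=I$. For $p\le h$ this polynomial is constant. For $p\ge h$,
\begin{equation}\label{border}
\bD(S,T)=\det\begin{pmatrix}B[S,T]&G_1[S]\\-G_1[T]^{\top}&0\end{pmatrix}.
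\end{equation}
\end{lemma}

\begin{proof}
For $p\le h$ put $\varepsilon=0$. For $p\ge h$ use the equalities
$$
\Delta(S,T)=
\det\begin{pmatrix}\varepsilon B[S,T]&G_1[S]\\-G_1[T]^{\top}&I_h\end{pmatrix}
=\varepsilon^{p-h}
\det\begin{pmatrix}B[S,T]&G_1[S]\\-G_1[T]^{\top}&\varepsilon I_h\end{pmatrix}.
$$
At $E=I$ the Cauchy--Binet formula gives
$$
\Delta(S,T)=\sum_{|F|=p}\det G[S,F]\,\det G[T,F]\;
\varepsilon^{|F\setminus[h]|}.
$$
All coefficients in this sum are positive, and the least exponent is
$\max(p-h,0)$.
\end{proof}

Let $L$ be a linear space of real matrices of order $m$. We call a minor
\emph{fixed on $L$} if its polynomial $\bD$ is constant on the affine space
$I+L$. By Lemma \ref{lead} the constant is nonzero.

\begin{lemma}\label{step}
Suppose that all minors known before a step are fixed on $L$. If the step
does not cross $h$, then its result is fixed on $L$. If it crosses $h$,
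then its result is fixed on a subspace of $L$ of codimension at most one.
\end{lemma}

\begin{proof}
Let $p$ and $q$ be the orders of the result and the divisor. If $p\le h$,
the result is fixed by Lemma \ref{lead}. So let $p>h$.

A term of (\ref{ex}) with factors of orders $p',q'$ is divisible by
$\varepsilon^{e}$, where
$$
e=\max(p'-h,0)+\max(q'-h,0).
$$
Suppose that the term of the result has the least exponent $e$ among all
terms, and compare the coefficients of $\varepsilon^e$. We find that the
product of the polynomials $\bD$ of the result and the divisor is a signed
sum of products of polynomials $\bD$ of known minors. The divisor
contributes a nonzero constant on $I+L$. So in this situation the result is
fixed on $L$.

All terms have the same sum of orders, so $e\ge p+q-2h$ for each of them.
If $q\ge h$, the term of the result attains this value. This proves the
first assertion.

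Now let $q<h<p$. Transposition only replaces $E$ by $E^{\top}$, so we may
assume that the result is $\Delta(S,T-c)$ or $\Delta(S+r,T)$. In the first
case $\sigma+1<h<\tau$. The exponents are then $\tau-h$ on the left and
$\tau+1-h$ on the right, so the result is again fixed on $L$.

It remains to consider the result $\Delta(S+r,T)$ with $\sigma<h\le\tau$.
Let $H$ be the matrix in (\ref{border}) for the pair $(S+r,T)$. The
cofactor of its entry in row $r$ and column $c\in T$ is
$$
z_c=\pm\bD(S,T-c).
$$
For $c\in T\setminus Q$ this minor is known, so $z_c$ is constant on $I+L$.
Each of the last $h$ rows of $H$ is orthogonal to the vector of cofactors
of row $r$. These rows end in $h$ zeros, hence
$$
G_1[T]^{\top}z=0 .
$$
The set $T\cap Q$ has fewer than $h$ elements, so the corresponding rows of
$G_1$ are linearly independent. Therefore the coordinates $z_c$ with
$c\in T\cap Q$ are determined by the others. Thus the whole vector $z$ is
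constant on $I+L$.

The matrix $G_1[S]$ has rank $h$. So there is a vector $u$, supported on
$S+r$ and independent of $E$, with $u_r=1$ and $u^{\top}G_1=0$. Replace row
$r$ of $H$ by the combination of the rows $S+r$ with coefficients $u$. The
last $h$ entries of this row become zero, and expansion along it gives
$$
\bD(S+r,T)=\sum_{c\in T}(u^{\top}B)_c\,z_c .
$$
The matrix $B$ is linear in $E$. Hence, for $E=I+Y$ with $Y\in L$, the
right side is a constant plus a linear function of $Y$. The result is fixed
on the kernel of this function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $x$ steps cross $h$. Since $h\ge1$, the minors known at the start are
fixed on the space of all matrices of order $m$. By Lemma \ref{step} the
determinant is fixed on a space $L$ of codimension at most $x$.

We have $\bD([n],[n])=(\det G)^2\det E$. Therefore $\det(I+tY)=1$ for all
$Y\in L$ and all real $t$, so every matrix in $L$ is nilpotent. A real
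symmetric nilpotent matrix is zero. Thus $L$ meets the space of symmetric
matrices only in zero, and
$$
x\ge m(m+1)/2 .
$$
(The last argument is the easy real case of Gerstenhaber's theorem
\cite{Ger}.)

By Lemma \ref{cross}, a step makes at least one addition for every $h$ that
it crosses. So the number of additions is at least
$$
\sum_{m=1}^{n-1}\frac{m(m+1)}2=\frac{n^3-n}6 .
$$
No step has fewer multiplications than additions.
\end{proof}

The first assertion of the theorem is sharp. Consider the one-pass
algorithm written with (\ref{side}) and with the steps (\ref{up}) for
$s=0$, $i=t+1$. The steps (\ref{side}) cross nothing, and exactly
$\sum_{t=h}^{n-1}(n-t)=m(m+1)/2$ of the steps (\ref{up}) cross $h$.

\section{Evaluation of the number of operations, three-term case}

An identity (\ref{ex}) has length 3 when
$|Q\setminus T|+|S\setminus P|=1$. Up to transposition and a change of
notation, it has one of the three familiar forms:
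\begin{align}
&\Delta(S+r+r',T+c+c')\,\Delta(S,T)\notag\\
&\qquad=\pm\Delta(S+r,T+c)\,\Delta(S+r',T+c')\notag\\
&\qquad\quad\ \pm\Delta(S+r,T+c')\,\Delta(S+r',T+c),\label{t1}\\
&\textstyle\sum\pm\Delta(S,T+c_i)\,\Delta(S+r,T+c_j+c_l)=0,\label{t2}\\
&\textstyle\sum\pm\Delta(S,T+c_0+c_i)\,\Delta(S,T+c_j+c_l)=0.\label{t3}
\end{align}
The sums are over the three cyclic permutations $(i,j,l)$ of $(1,2,3)$.
A \emph{condensation of order $k$} is a step that solves (\ref{t1}) for its
largest minor, when that minor has order $k$.

\begin{theorem}\label{three}
An exchange algorithm that uses only identities of length 3 has at least
$(n-k+1)^2$ condensations of order $k$, for each $k=2,\dots,n$.
\end{theorem}

The proof is a linear version of Kronecker's rule for finding the rank by
bordering minors.

\begin{proof}
Put $h=k-1$ and take $G_1$ as in section 3. Let $U_S$ be the space of real
vectors $u$ that are supported on $S$ and satisfy $u^{\top}G_1=0$. Then
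$\dim U_S=\max(|S|-h,0)$ and $U_S\cap U_{S'}=U_{S\cap S'}$. A count of
dimensions gives
\begin{equation}\label{sum}
U_S+U_{S'}=U_{S\cup S'}\qquad\text{if }|S\cap S'|\ge h .
\end{equation}
Let $J$ be the sum of the spaces $U_S\otimes U_T$ over all known minors
$\Delta(S,T)$. At the start $J=0$, and at the end $\dim J=(n-h)^2$. It is
enough to show that only a condensation of order $k$ can increase $\dim J$,
and by at most one.

A result of order at most $h$ contributes the zero space. A result whose
rows and columns are contained in those of a known minor contributes
nothing new. This covers the five smaller minors in (\ref{t1}) and the
first factors in (\ref{t2}).

Let the result be a second factor in (\ref{t2}), or any minor in
(\ref{t3}), and let its order exceed $h$. Its column set has the form
$T+c+c'$. For a third column $c''$ of the identity, the minors with the
same rows and with the columns $T+c+c''$ and $T+c'+c''$ are known. By
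(\ref{sum}),
$$
U_{T+c+c'}\subset U_{T+c+c'+c''}=U_{T+c+c''}+U_{T+c'+c''},
$$
so $J$ does not change. The transposed identities are treated in the same
way.

Finally, consider a condensation of order greater than $h$. If the order
exceeds $k$, then $|S|=|T|\ge h$ in (\ref{t1}). By (\ref{sum}) the new
space is
$$
(U_{S+r}+U_{S+r'})\otimes(U_{T+c}+U_{T+c'}),
$$
which already lies in $J$. If the order is $k$, the new space has dimension
one.
\end{proof}

Both forms of Dodgson's algorithm consist of exactly $(n-k+1)^2$
condensations of each order $k$ and of nothing else. As in \cite{Mal95},
let $M_{ij}$, $D_{ij}$, $A_{ij}$ be the times of multiplication, division
and addition for operands of orders $i$ and $j$.

\begin{corollary}
For any nonnegative $M_{ij}$, $D_{ij}$, $A_{ij}$, the least computing time
of an exchange algorithm with three-term identities is the time of
Dodgson's algorithm,
$$
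(n-1)^2(2M_{11}+A_{22})+
\sum_{k=2}^{n-1}(n-k)^2(2M_{kk}+A_{2k,2k}+D_{2k,k-1}).
$$
\end{corollary}

\section{Evaluation of the number of operations, case of corner divisors}

In \cite{Mal95} the corner minors are assumed to be nonzero, and nothing is
assumed about the other minors. An algorithm that is valid under this
assumption must work on the identity matrix. For such algorithms we can
allow much more general operations.

A \emph{straight-line program} over a field starts with the entries
$a_{ij}$ and with constants. Each further value is the sum, difference,
product or quotient of two earlier values. We assign weights in
$\mathbb Z^n$. A constant has weight 0, and $a_{ij}$ has weight $e_i-e_j$,
where $e_1,\dots,e_n$ are the unit vectors. Weights are added under
multiplication and subtracted under division. The program is
\emph{homogeneous} if the two operands of every addition have the same
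weight, which is then the weight of the sum.

All terms of (\ref{ex}) have the same weight, so every exchange algorithm
is homogeneous. So are Gaussian elimination, Laplace expansions along
several rows, and Berkowitz's algorithm \cite{Ber} with classical matrix
products. The values of a homogeneous program need not be minors.

\begin{theorem}\label{corner}
Suppose that a homogeneous straight-line program computes $\det A$ and does
not divide by zero at $A=I$. Then it makes at least $N(n)$ additions and at
least $N(n)$ multiplications. In particular, this holds for every exchange
algorithm whose divisors are corner minors.
\end{theorem}

We count monomials, as is usual for monotone computations \cite{Sch}. Here
subtraction and division are allowed, and the weights take the place of
monotonicity.

\begin{proof}
Put $a_{ii}=1$ and run the program in the ring of formal power series in
the $a_{ij}$, $i\ne j$. This is possible because every divisor has a
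nonzero constant term. All monomials of a value have the weight of that
value. In particular, every divisor has weight 0.

The monomials of weight 0 and degree at most 3 are
$$
1,\qquad a_{ij}a_{ji},\qquad a_{ik}a_{kj}a_{ji},
$$
with distinct $i,j,k$. Denote their set by $\Gamma$. Each of them occurs in
$\det A$, and
$$
|\Gamma|=1+\frac{n(n-1)}2+\frac{n(n-1)(n-2)}3=1+N(n).
$$
The monomials of weight $e_i-e_j\ne0$ and degree at most 2 are $a_{ij}$ and
the products $a_{ik}a_{kj}$.

We attach to every value $u$ a set $\Gamma(u)\subset\Gamma$. If $u$ has
weight 0, it consists of the elements of $\Gamma$ that occur in $u$. If $u$
has weight $e_i-e_j\ne0$, it consists of those that occur in $ua_{ji}$. For
all other weights it is empty. The set of an entry or a constant has at
most one element.

For a divisor $v$ with constant term $v_0$ we have
$1/v\equiv1/v_0-(v-v_0)/v_0^2$ modulo terms of degree at least 4. So
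$\Gamma(1/v)=\Gamma(v)$, and a division can be treated as a multiplication
by a series of weight 0.

Consider a product $w=uv$ with $\Gamma(w)\ne\emptyset$. Up to the order of
the factors there are four cases.

(a) The weight of $v$ is 0 and the weight of $u$ is $e_i-e_j\ne0$. Then $u$
has no constant term and $v$ has no linear terms. Hence
$\Gamma(w)\subset\Gamma(u)$.

(b) Both weights are 0. Let $u_0,v_0$ be the constant terms. Up to degree 3,
$$
w\equiv u_0v_0+v_0(u-u_0)+u_0(v-v_0).
$$
If $u_0=0$, then $\Gamma(w)\subset\Gamma(u)$. If $v_0=0$, then
$\Gamma(w)\subset\Gamma(v)$. Otherwise $\Gamma(u)$ and $\Gamma(v)$ both
contain 1, and their union contains $\Gamma(w)$.

(c) Both weights are nonzero and their sum is 0. There are no constant
terms, so one factor must have a linear term. Hence the weights are
$e_i-e_j$ and $e_j-e_i$. Write $u=\alpha a_{ij}+u_2+\cdots$ and
$v=\beta a_{ji}+v_2+\cdots$, where $u_2,v_2$ are the quadratic parts. Up to
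degree 3,
$$
w\equiv\alpha\beta\,a_{ij}a_{ji}+\beta\,u_2a_{ji}+\alpha\,v_2a_{ij}.
$$
If $\alpha=0$, then $\Gamma(w)\subset\Gamma(u)$. If $\beta=0$, then
$\Gamma(w)\subset\Gamma(v)$. Otherwise $\Gamma(u)$ and $\Gamma(v)$ both
contain $a_{ij}a_{ji}$, and their union contains $\Gamma(w)$.

(d) Both weights are nonzero and their sum is $e_i-e_j\ne0$. Up to degree
2, $w$ is the product of the linear parts of $u$ and $v$. Each linear part
has at most one monomial, so $\Gamma(w)$ has one element.

Now form a graph on the vertex set $\Gamma$. For every addition $u\pm v$ in
which $\Gamma(u)$ and $\Gamma(v)$ are nonempty, draw one edge from an
element of $\Gamma(u)$ to an element of $\Gamma(v)$. By induction, the set
of every value lies in one connected component. For a sum this follows from
$\Gamma(u\pm v)\subset\Gamma(u)\cup\Gamma(v)$ and the new edge. For a
product it follows from (a)--(d). Since $\Gamma(\det A)=\Gamma$, the graph
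is connected. So it has at least $N(n)$ edges, and there are at least
$N(n)$ additions.

To count multiplications, take a cubic monomial of $\Gamma$ and the first
value whose set contains it. This value can only be a product of type (d),
and its set has no other element. Next, the first value of weight 0 in
which $a_{ij}a_{ji}$ occurs can only be a product of type (c) with the
weights $\pm(e_i-e_j)$. Thus different elements of $\Gamma\setminus\{1\}$
give different operations. None of these is a division, because both
operands have nonzero weight.
\end{proof}

Neither hypothesis can be dropped. The subcubic program of \cite{Vil} has
no divisions, so homogeneity is needed. If we apply that program to the
matrix $(a_{1i}a_{ij}/a_{1j})$, which has the same determinant as $A$, then
all additions are made in weight 0. So a homogeneous program that may
divide by entries can be subcubic. This also shows that Theorems
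\ref{general} and \ref{three}, where any minor may be a divisor, do not
follow from homogeneity.

\section{Block algorithm}

We show that the bound of Theorem \ref{corner} for multiplications is
attained asymptotically by an exchange algorithm with corner divisors. The
construction is a form of Bareiss's multistep elimination \cite{Bar}, and
we do not claim it as new. For recursive methods see \cite{Mal00}.

Let $b=\lceil\sqrt n\,\rceil$. Suppose that $\delta^s$ and all
$a^{s+1}_{ij}$ with $i,j>s$ are known, as they are for $s=0$. Put
$t=\min(s+b,n-1)$. A stage has two parts.

In the first part, for $k=s+1,\dots,t-1$, we compute $a^{k+1}_{ij}$
($k<i\le t$, $j>k$) by condensations, and then $\delta^{k+1}_{pj}$
($s<p\le k$, $j>k+1$) by (\ref{side}). This takes $O(b^2n)$ operations.
After it, $\delta^t$ and all $\delta^t_{pj}$ with $s<p\le t<j$ are known.

In the second part we compute $a^{t+1}_{ij}$ for $i,j>t$ by (\ref{up}).
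Each of these $(n-t)^2$ steps makes at most $b+1$ multiplications and one
division.

We repeat with $t$ in place of $s$ until $t=n-1$, when $a^n_{nn}=\det A$ is
known. There are $O(n/b)$ stages, and the sum of $(n-t)^2$ over them is at
most $n^3/(3b)+1$. So the number of multiplications and divisions is at
most
$$
(b+2)\Bigl(\frac{n^3}{3b}+1\Bigr)+O(bn^2)=\frac{n^3}3+O(n^{5/2}).
$$

\begin{corollary}
Among the exchange algorithms whose divisors are corner minors, the least
number of additions is exactly $N(n)$. The least number of multiplications
and divisions together is $n^3/3+O(n^{5/2})$.
\end{corollary}

The table gives the leading terms. Its first three rows are taken from
\cite{Mal95}.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
algorithm & additions & mult.\ and div.\\
\hline
Dodgson's & $n^3/3$ & $n^3$\\
One-pass & $n^3/3$ & $2n^3/3$\\
Combined & $n^3/3$ & $7n^3/12$\\
Block & $n^3/3$ & $n^3/3$\\
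\hline
\multicolumn{3}{|c|}{lower bounds for exchange algorithms}\\
\hline
three-term identities & $n^3/3$ & $n^3$\\
corner divisors & $n^3/3$ & $n^3/3$\\
general case & $n^3/6$ & $n^3/6$\\
\hline
\end{tabular}
\end{center}

\section{Evaluation in the ring $\mathbb R[x_1,\dots,x_s]$}

Theorem \ref{general} holds for each $h$ separately, so it also shows that
the work cannot be moved to minors of small order. Sum it over
$h\ge\lfloor n/2\rfloor$ and apply Lemma \ref{cross}. With
$\mu=\lceil n/2\rceil$, we find that at least
$$
\mu(\mu+1)(\mu+2)/6\ge n^3/48
$$
multiplications are made in steps whose results have order greater than
$n/2$. In each of these products the orders of the two factors add up to
more than $n/2$.

Let the entries of $A$ be polynomials of degree $d\ge1$ in each of $s$
variables, with generic real coefficients. Then each such product has more
than $(nd/2)^s$ nonzero coefficients. To see this, specialize $A$ to $fG$,
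where $f$ has all its coefficients positive.

Hence, for fixed $s$, an exchange algorithm that writes out its products as
polynomials needs time $\Omega(d^sn^{s+3})$, whatever method of polynomial
multiplication it uses. Dodgson's algorithm with fast polynomial arithmetic
attains this bound up to logarithmic factors.

\section{Conclusion}

No choice of minors and exchange identities gives a subcubic algorithm for
the determinant. With three-term identities, Dodgson's algorithm is exactly
optimal. With corner divisors, the number $N(n)$ of additions found in
\cite{Mal95} is the exact minimum, and the best constant for
multiplications and divisions is $1/3$.

When long identities and arbitrary divisors are allowed together, we have
determined the least number of additions only within a factor of two. It
lies between $(n^3-n)/6$ and $N(n)$, and we conjecture that it equals
$N(n)$.

\begin{thebibliography}{99}

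\bibitem{Bar} E.~H.~Bareiss, Sylvester's identity and multistep
integer-preserving Gaussian elimination, Math. Comp. {\bf 22} (1968),
565--578.

\bibitem{Ber} S.~J.~Berkowitz, On computing the determinant in small
parallel time using a small number of processors, Inform. Process. Lett.
{\bf 18} (1984), 147--150.

\bibitem{Dem} J.~Demmel, An arithmetic complexity lower bound for computing
rational functions, with applications to linear algebra, Technical Report
UCB/EECS-2013-126, University of California, Berkeley, 2013.

\bibitem{Dod} C.~L.~Dodgson, Condensation of determinants, Proc. Royal Soc.
London {\bf 15} (1866), 150--155.

\bibitem{FG} M.~Farber, P.~Galashin, Weak separation, pure domains and
cluster distance, arXiv:1612.05387.

\bibitem{Ger} M.~Gerstenhaber, On nilalgebras and linear varieties of
nilpotent matrices, I, Amer. J. Math. {\bf 80} (1958), 614--622.

\bibitem{KK} V.~V.~Klyuyev, N.~I.~Kokovkin-Shcherbak, On the minimization
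of the number of arithmetic operations for the solution of linear algebraic
systems of equations, English translation, Technical Report CS 24, Stanford
University, 1965.

\bibitem{Mal95} G.~I.~Malaschonok, Algorithms for the computing
determinants in commutative rings, Diskretnaya Matematika {\bf 7}, No.~4
(1995), 68--76; arXiv:1711.11472.

\bibitem{Mal00} G.~I.~Malaschonok, Effective matrix methods in commutative
domains, in: Formal Power Series and Algebraic Combinatorics, Springer,
2000, 506--517; arXiv:1711.09456.

\bibitem{Pan} V.~Ya.~Pan, Methods of computing values of polynomials,
Russian Math. Surveys {\bf 21} (1966), 105--136.

\bibitem{Sch} C.~P.~Schnorr, A lower bound on the number of additions in
monotone computations, Theoret. Comput. Sci. {\bf 2} (1976), 305--315.

\bibitem{Str} V.~Strassen, Gaussian elimination is not optimal, Numer.
Math. {\bf 13} (1969), 354--356.

\bibitem{Vil} G.~Villard, On computing the determinant over a ring,
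arXiv:2611.07786.

\end{thebibliography}
\end{document}
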